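# Assumption-Free Reproducibility of Model Selection Using Bagged Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all candidate models are wrong, the Bayesian posterior can give a hypothesis probability near one on one dataset and near zero on an independent replicate. Averaging the posterior over bootstrap datasets (BayesBag) makes such contradictions rare in a Gaussian limit with finitely many regular models. We ask how often they can occur when nothing is assumed about the models, the prior, or the distribution of the i.i.d. observations. Suppose there are $N$ observations and the bootstrap datasets have size $M\le N\log 2$. We show that the probability of one bagged probability being at least $1-\alpha$ and the other at most $\alpha$ is at most $8\alpha$, plus an explicit remainder. For every limiting ratio $c=M/N$, we determine the exact worst-case exponent of $\alpha$. It equals $(\log 2)/c$ for $c\le\log 2$ and is below one for all larger $c$, including the ordinary bootstrap. A second sharp threshold, $M=N/e$, determines whether bagged probabilities can always be read as error rates relative to some pseudo-true model. The finite-sample results follow from an inequality for random subsampling on product spaces, which also turns half-sample Bayes factors into exact e-values under arbitrary misspecification.

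## 1. Introduction

A basic requirement of a method for weighing hypotheses is that it should rarely contradict itself. Bayesian model selection fails this requirement under misspecification. If two wrong models fit equally well, independent datasets give overwhelming support to opposite models about half of the time (Yang and Zhu, 2018).

BayesBag is a simple remedy (Waddell, Kishino and Ota, 2002; Douady et al., 2003; Bühlmann, 2014). Let $Q(\cdot\mid x)$ be the posterior on a countable set of models $\mathfrak M$, given data $x=(x_1,\dots,x_N)$. The bagged posterior is

$$Q^*(\cdot\mid x)=\frac1{N^M}\sum_{x^*}Q(\cdot\mid x^*),$$

where $x^*$ ranges over the ordered samples of size $M$ drawn from $x$ with replacement. Huggins and Miller (2023) found the limiting law of $Q^*$ for finitely many models whose log-likelihood ratios obey a central limit theorem.

The method is used well outside that setting. In phylogenetics and feature selection the model space is enormous, and a comparison can turn on a handful of observations. This raises a natural question: *how often can a bagged posterior contradict itself, over all models, priors and data distributions?* Our main contributions are as follows.

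1. We prove a finite-sample bound on the contradiction probability that depends only on $N$, $M$ and the level $\alpha$.
2. We find the exact worst-case exponent for every limiting ratio $M/N$, and show that the critical bootstrap size is $N\log2$.
3. We show that $N/e$ is the critical size for the stronger property that strong support is essentially confined to one model.

Section 2 summarizes the results and relates them to earlier work. Section 3 gives the formal statements, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2. Summary of results

### 2.1 Theory

Let $X$ and $X'$ be independent datasets, each consisting of $N$ i.i.d. observations from a distribution $P_\circ$. Fix a hypothesis $H\subseteq\mathfrak M$, such as a single model, the inclusion of a feature, or the presence of a clade. For $\alpha\in(0,1/2)$, define

$$u=\mathbb P\{Q^*(H\mid X)\ge1-\alpha\},\qquad v=\mathbb P\{Q^*(H\mid X)\le\alpha\}.$$

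A *contradiction* occurs if one dataset gives $H$ probability at least $1-\alpha$ and the other gives it at most $\alpha$. Its probability is $2uv$.

The *overlap criterion* of Huggins and Miller (2024) provides a benchmark. It asks that credible sets of level $1-\alpha$ from independent datasets intersect with probability at least $(1-\alpha)^2$, as confidence sets for a common target must. For two models and highest posterior probability sets, it says that $2uv\le2\alpha-\alpha^2$.

In the regular two-model setting of Huggins and Miller (2023), with $M/N\to c>0$, the bagged probability converges in law to $\Phi(\sqrt c\,W)$, where $W$ is normal with unit variance. The limiting contradiction probability is then at most $\alpha^{2/c+o(1)}$, and at most $2\alpha^2$ when $c=1$. The following example behaves differently.

**Example 1 (a few decisive observations).** Give equal prior weight to $\mathfrak m_1=\mathrm{Bern}(0)$ and $\mathfrak m_2=\mathrm{Bern}(1/2)$, and let $P_\circ=\mathrm{Bern}(\lambda/N)$. If the data contain $R$ ones, then

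$$Q^*(\mathfrak m_1\mid X)=\frac{(1-R/N)^M}{1+2^{-M}}.$$

As $N\to\infty$ with $M/N\to c$, this converges in law to $e^{-cR}$ with $R\sim\mathrm{Poi}(\lambda)$. Take $c=1$. For $\alpha=0.05$ and $\lambda=1.8$, the limiting contradiction probability is $0.089$, compared with $2\alpha^2=0.005$. For $\alpha=0.001$ and $\lambda=3.8$, it is $0.0041$, about twice what the overlap criterion permits.

We show that rare observations are the worst case. For small $\alpha$, the largest possible contradiction probability is $\alpha^{\kappa(c)+o(1)}$, where $\kappa(c)$ solves an explicit optimization problem about Poisson counts (Theorem 2). In particular,

$$\kappa(c)=\frac{\log2}{c}\quad\text{for }c\le\log2,\qquad\kappa(c)<1\quad\text{for }c>\log2.$$

At $c=\log 2$, a bootstrap dataset contains about half of the distinct observations. Theorem 1 gives a finite-sample bound that has the optimal exponent for every $c\le\log2$.

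We also ask whether there is always a model $\mathfrak m_\circ$ such that the chance of giving probability $1-\alpha$ to any other model is at most about $\alpha$. For small $\alpha$, the answer is yes when $c<1/e$ and no when $c>1/e$ (Theorem 3).

### 2.2 Methodology

Theorem 1 gives a simple cap on the bootstrap size. If

$$M\le N\log2-\sqrt{2N\log2\cdot\log(1/\alpha)},$$

then the contradiction probability is at most $12\alpha$ in every problem. Using only $B$ bootstrap datasets amounts to adding $1/B$ to $\alpha$ in this guarantee (Corollary 1).

The default $M=N^{0.95}$ of Huggins and Miller (2023) falls below $N\log2$ once $N\ge1526$. At the size of their whale DNA dataset, $N=10{,}605$, Theorem 1 gives the bound $8\alpha+10^{-12}$ for this default. It holds for every evolutionary model and every clade, provided the sites are i.i.d.

### 2.3 Related work

Soloff, Barber and Willett (2024) proved that bagging stabilizes any bounded algorithm against the deletion of one observation. Adrian, Soloff and Willett (2024) applied this to model selection, and Barber and Samworth (2026) treated general perturbations. The bagging guarantees in those papers compare datasets that share almost all of their observations.

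For independent datasets, the closest assumption-free results control the deviation of a bagged probability from its mean. They include Hoeffding's (1963) inequality for U-statistics, the stability selection bounds of Shah and Samworth (2013), and Lemma 4.1 of Sun and Melikechi (2026). If each observation enters a subsample with probability $p$, the last of these gives

$$2uv\le2\exp\{-(1-2\alpha)^2/p\}.$$

This can be better than our bound when $\alpha$ is near $1/2$, but it does not tend to zero with $\alpha$. Reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013, Theorem 1.14), applied to two datasets with a common subsample, does give a power of $\alpha$. That power is below one for every $p$, so it cannot verify the overlap criterion. We are not aware of earlier sharp exponents or thresholds for this problem.

Our proofs use several classical ideas. Proposition 1 has the form of Maurey's (1991) property $(\tau)$ and is proved by induction on the coordinates, as in Talagrand (1995). The coordinate-by-coordinate coupling in Proposition 2 follows the method of Marton (1996) and Dembo (1997). Poissonizing the bootstrap is standard. So is the observation that the bootstrap misbehaves when a few data points dominate (Bickel, Götze and van Zwet, 1997).

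## 3. Theory and methodology

Throughout, the observations take values in an arbitrary measurable space $\mathbb X$, and logarithms are natural. For $c>0$, set

$$p=1-e^{-c},\qquad q=e^{-c},\qquad\kappa_0(c)=\min\Big\{\frac{\log2}c,\ \frac qp\Big\}.$$

The minimum equals $(\log2)/c$ exactly when $c\le\log2$. The upper bounds below use only that $x^*\mapsto Q(\cdot\mid x^*)$ is a measurable map into the probability distributions on $\mathfrak M$. They therefore also cover approximate posteriors and ordinary bootstrap support values.

### 3.1 Finite-sample analysis

**Theorem 1.** *Let $c>0$ and $\delta=\mathbb P\{\mathrm{Poi}(cN)<M\}$. For every data distribution, set of models, prior, hypothesis $H$ and $\alpha\in(0,1/2)$,*

$$uv\le\Delta:=\{4\alpha(1-\alpha)+2\delta\}^{\kappa_0(c)}.$$

*If $M\le cN$, then $\delta\le\exp\{-(cN-M)^2/(2cN)\}$. In particular, taking $c=\log 2$, the contradiction probability is at most $8\alpha+4\delta$.*

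The proof is in Appendix A.2. It rests on an inequality for random subsampling, which we now state.

Adjoin a missing-value symbol to the sample space, writing $\mathbb X_*=\mathbb X\cup\{*\}$. For $S\subseteq\{1,\dots,N\}$, let $x_S$ be $x$ with the coordinates outside $S$ replaced by $*$. For a function $f$ on $\mathbb X_*^N$, define

$$Tf(x)=\sum_Sp^{|S|}q^{N-|S|}f(x_S).$$

Thus $T$ averages over subsamples that retain each observation independently with probability $p$.

**Proposition 1.** *If $0<\kappa\le\kappa_0(c)$, then for every $N$, every $P_\circ$ and every measurable $f:\mathbb X_*^N\to(0,\infty)$,*

$$\mathbb E\big[\{Tf(X)\}^{-\kappa}\big]\;\mathbb E\big[\{T(1/f)(X)\}^{-\kappa}\big]\le1.$$

*This fails for every $\kappa>\kappa_0(c)$.*

The proof is in Appendix A.1.

**Extension to many models and finitely many bootstrap datasets.** The hypothesis in Theorem 1 is fixed in advance, whereas an analyst usually reports whichever models the data favor. Define

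$$w=\min_{\mathfrak m_\circ\in\mathfrak M}\mathbb P\{Q^*(\mathfrak m\mid X)\ge1-\alpha\text{ for some }\mathfrak m\ne\mathfrak m_\circ\}.$$

This is the probability of strongly supporting a wrong model, under the most favorable choice of which model to call right.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

1. *Let $x\mapsto A_x\subseteq\mathfrak M$ be measurable with $Q^*(A_x\mid x)\ge1-\alpha$. For every $k$,*
$$\mathbb P\{A_X\cap A_{X'}=\varnothing,\ |A_X|+|A_{X'}|\le k\}\le2^k\Delta.$$
2. *We have $w\le2\sqrt\Delta$. In particular, taking $c=\frac12\log2$ gives $w\le8\alpha+4\delta$.*
3. *If $Q^*$ is replaced by an average over $B$ independent bootstrap datasets, the contradiction probability is at most $2(4\alpha+4/B+2\delta)^{\min\{\kappa_0(c),1\}}$.*

The proof is in Appendix A.3.

The size restriction in part 1 is necessary. Let $P_\circ$ be uniform on $\{1,\dots,K\}$, and let $\mathfrak m_j$ be uniform on $\{j,\dots,K\}$. If the prior increases fast enough in $j$, the posterior concentrates on $j=\min x^*$. The models indexed by the $k$ smallest observations then have bagged mass arbitrarily close to $1-(1-k/N)^M$, or larger. They form a credible set once $k>(N/M)\log(1/\alpha)$. Yet as $K\to\infty$, two such sets are disjoint with probability tending to one.

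Thus, suppose $M/N\to c\le\log2$ and $\alpha$ is small, and consider credible sets of about $\gamma c^{-1}\log(1/\alpha)$ models each. They are rarely disjoint if $\gamma<1/2$, and can be almost always disjoint if $\gamma>1$.

### 3.2 Asymptotic analysis

Let $\mathcal C_N(\alpha)$ and $\mathcal W_N(\alpha)$ be the suprema of $2uv$ and $w$ over all data distributions, sets of models, priors and hypotheses. Write $d(x\|p)$ for the Kullback–Leibler divergence of $\mathrm{Bern}(x)$ from $\mathrm{Bern}(p)$. For $a,b\ge0$, define

$$I_p(s,a)=a\,d(s/a\,\|\,p)\quad(0\le s\le a),\qquad I_p(0,0)=0,$$

$$D_p(a,b)=\min_{0\le s\le a\wedge b}\max\{I_p(s,a),I_p(s,b)\},\qquad J(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}.$$

Here $J$ is the large deviation cost for a Poisson count to be proportional to $a$ in one dataset and to $b$ in the other. The quantity $D_p$ is the error exponent for distinguishing those two counts from a subsample.

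**Theorem 2.** *Suppose $M/N\to c\in(0,\infty)$. As $\alpha\to0$, both $\liminf_N\mathcal C_N(\alpha)$ and $\limsup_N\mathcal C_N(\alpha)$ equal $\alpha^{\kappa(c)+o(1)}$, where*

$$\kappa(c)=\inf_{0\le a<b}\frac{J(a,b)}{D_p(a,b)}.$$

*Moreover, $\kappa_0(c)\le\kappa(c)\le(\log2)/c$.*

The proof is in Appendix A.5. The lower bound uses only two models.

For $c<\log2$, Theorem 2 shows that the overlap criterion holds uniformly over two-model problems, for all small $\alpha$ and large $N$. For $c>\log2$, the criterion fails by a factor that diverges as $\alpha\to0$. For the ordinary bootstrap, the choice $(a,b)=(1,20)$ and the bound $\kappa\ge\kappa_0$ give

$$0.58<\kappa(1)<0.681.$$

This is far from the exponent $2$ of the regular theory. It is also below $\log 2$, so Example 1 is not quite the worst case when $c=1$.

**Theorem 3.** *Suppose $M/N\to c\in(0,\infty)$. As $\alpha\to0$,*

1. *$\liminf_N\mathcal W_N(\alpha)\ge\alpha^{1/(ec)+o(1)}$;*
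2. *if $c<\log(3/2)$, then $\limsup_N\mathcal W_N(\alpha)\le\alpha^{1/(ec)+o(1)}$.*

*In particular, $\limsup_N\mathcal W_N(\alpha)=o(\alpha)$ if $c<1/e$, while $\liminf_N\mathcal W_N(\alpha)/\alpha\to\infty$ if $c>1/e$.*

The proof is in Appendix A.6. The last assertion uses $1/e<\log(3/2)$.

### 3.3 Bagging Bayes factors

The model $\mathfrak m_\circ$ in the definition of $w$ can depend on $\alpha$. For two models, bagging Bayes factors in place of probabilities removes this dependence and the constant factors.

**Corollary 2.** *Let $p=1/2$, and let $f(x_S)\in(0,\infty)$ be the Bayes factor for $\mathfrak m_1$ against $\mathfrak m_2$ based on the retained observations. Define the evidence against the two models by*

$$E_1=1/Tf(X),\qquad E_2=1/T(1/f)(X).$$

*For every $P_\circ$ and $N$, there is $j\in\{1,2\}$ with $\mathbb E(E_j)\le1$. Consequently, for every $\alpha$, the set $\{\mathfrak m_i:E_i<1/\alpha\}$ contains $\mathfrak m_j$ with probability at least $1-\alpha$ and satisfies the overlap criterion. If $\mathfrak m_1$ consists of the single distribution $P_\circ$, one can take $j=1$. For any $p>1/2$, both expectations can grow exponentially in $N$.*

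The proof is in Appendix A.7. To see that the construction has power, consider two distinct densities $p_1$ and $p_2$. Then $E_1=\prod_n2p_2(X_n)/\{p_1(X_n)+p_2(X_n)\}$, which grows exponentially when $p_2$ is the true density.

## 4. Discussion

Bagging limits self-contradiction without any regularity conditions, and the worst case is governed by Poisson counts of rare observations. This gives the bootstrap size two critical values, $N\log2$ and $N/e$, that do not appear in the Gaussian theory.

The results have several limitations. First, the lower bounds use data distributions that change with $N$. A fixed regular problem will eventually follow the more favorable Gaussian limit. Second, reproducibility does not imply accuracy, and the model $\mathfrak m_\circ$ need not minimize Kullback–Leibler divergence. Third, we have determined exponents but not optimal constants. In particular, we do not know whether the overlap criterion holds with its exact constant at $c=\log2$. The exponent of $\mathcal W_N$ for $c\ge\log(3/2)$ and the factor of two in the critical size of credible sets also remain open.

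## References

Adrian, M., Soloff, J. A. and Willett, R. (2024). Stabilizing black-box model selection with the inflated argmax. arXiv:2410.18268.

Barber, R. F. and Samworth, R. J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statistica Sinica* 7.

Bühlmann, P. (2014). Discussion of Big Bayes stories and BayesBag. *Statistical Science* 29.

Dembo, A. (1997). Information inequalities and concentration of measure. *Annals of Probability* 25.

Douady, C. J., Delsuc, F., Boucher, Y., Doolittle, W. F. and Douzery, E. J. P. (2003). Comparison of Bayesian and maximum likelihood bootstrap measures of phylogenetic reliability. *Molecular Biology and Evolution* 20.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

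Huggins, J. H. and Miller, J. W. (2023). Reproducible model selection using bagged posteriors. *Bayesian Analysis* 18. arXiv:2007.14845.

Huggins, J. H. and Miller, J. W. (2024). Reproducible parameter inference using bagged posteriors. *Electronic Journal of Statistics* 18. arXiv:2311.02019.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis* 6.

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis* 1.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geometric and Functional Analysis* 23. arXiv:1108.1210.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *Journal of the Royal Statistical Society, Series B* 75.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *Journal of Machine Learning Research* 25.

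Sun, Q. and Melikechi, O. (2026). Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81.

Waddell, P. J., Kishino, H. and Ota, R. (2002). Very fast algorithms for evaluating the stability of ML and Bayesian phylogenetic trees from sequence data. *Genome Informatics* 13.

Yang, Z. and Zhu, T. (2018). Bayesian selection of misspecified models is overconfident and may cause spurious posterior probabilities for phylogenetic trees. *Proceedings of the National Academy of Sciences* 115.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

We first show that, for $0<\kappa\le\kappa_0(c)$,

$$\Psi(z):=(q+pe^z)^{-\kappa}+(q+pe^{-z})^{-\kappa}\le2\qquad(z\in\mathbb R).\tag{1}$$

By symmetry, assume $z\ge0$. The derivative $\Psi'(z)$ has the sign of

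$$\chi(z)=(\kappa+1)\log\frac{q+pe^z}{q+pe^{-z}}-2z.$$

We have $\chi(0)=0$ and

$$\chi'(z)=(\kappa+1)\Big\{1+\frac{p-q}{p^2+q^2+2pq\cosh z}\Big\}-2.$$

If $p\ge1/2$, the expression in braces is at most $2p$, and $\kappa+1\le1/p$. Hence $\chi\le0$ and $\Psi\le\Psi(0)=2$. If $p<1/2$, then $\chi$ is convex on $[0,\infty)$, so its sign can change only from negative to positive. Hence $\Psi\le\max\{\Psi(0),\Psi(\infty)\}=\max\{2,q^{-\kappa}\}=2$. This proves (1).

Now define $\mathcal M_N(f)=(\mathbb E[\{Tf(X)\}^{-\kappa}])^{-1/\kappa}$. This lies in $(0,\infty)$, since $Tf$ is finite and at least $q^Nf(*,\dots,*)$. We prove by induction that $\mathcal M_N(f)\mathcal M_N(1/f)\ge1$.

For $N=1$, rescale $f$ so that $f(*)=1$. By (1) with $z=\log f(X_1)$, the two expectations in the proposition sum to at most $2$. Their product is therefore at most $1$.

For $N>1$ and $y\in\mathbb X_*$, let $f_y=f(\cdot,y)$ and $g(y)=\mathcal M_{N-1}(f_y)$. Then $Tf(\cdot,x_N)=pTf_{x_N}+qTf_*$. Power means of negative order are superadditive, by the reverse Minkowski inequality. Applying this in the first $N-1$ coordinates gives

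$$\big(\mathbb E[\{Tf(X_{1:N-1},x_N)\}^{-\kappa}]\big)^{-1/\kappa}\ge pg(x_N)+qg(*).$$

Integrating over the last coordinate yields $\mathcal M_N(f)\ge\mathcal M_1(g)$. The induction hypothesis gives $\mathcal M_{N-1}(1/f_y)\ge1/g(y)$, so the same argument yields $\mathcal M_N(1/f)\ge\mathcal M_1(1/g)$. The case $N=1$ completes the induction.

For sharpness, take $N=1$ and $f(*)=1$, and let $f(X_1)=e^{\pm z}$ with equal probabilities. The product of expectations is $\Psi(z)^2/4$. Since $\Psi'(0)=0$, $\Psi''(0)=2\kappa p(\kappa p-q)$ and $\Psi(\infty)=q^{-\kappa}$, the inequality requires both $\kappa\le q/p$ and $\kappa\le(\log2)/c$. ∎

### A.2 Proof of Theorem 1

We first express the bootstrap in terms of $T$.

**Lemma 1.** *There is a measurable $F:\mathbb X_*^N\to[0,1]$ such that $TF=(1-\delta)Q^*(H\mid\cdot)+\delta/2$.*

*Proof.* Let $i_1,i_2,\dots$ be i.i.d. uniform on $\{1,\dots,N\}$, and independently let $M'\sim\mathrm{Poi}(cN)$. By Poisson splitting, $S=\{i_1,\dots,i_{M'}\}$ contains each index independently with probability $p$. Set $G(x)=Q(H\mid x_{i_1},\dots,x_{i_M})$ if $M'\ge M$, and $G(x)=1/2$ otherwise. Then $\mathbb E\{G(x)\mid S\}$ is a function of $x_S$, which we call $F(x_S)$. Taking expectations gives the identity. ∎

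Let $U$ and $V$ be the sets of datasets on which $Q^*(H\mid\cdot)\ge1-\alpha$ and $Q^*(H\mid\cdot)\le\alpha$, respectively. With $\beta=(1-\delta)\alpha+\delta/2$, Lemma 1 gives

$$TF\ge1-\beta\ \text{ on }U,\qquad TF\le\beta\ \text{ on }V.\tag{2}$$

For $\epsilon>0$, let $f=F+\epsilon(1-F)$. By convexity of the reciprocal,

$$Tf=TF+\epsilon(1-TF),\qquad T(1/f)\le TF+(1-TF)/\epsilon.\tag{3}$$

Choose $\epsilon=\beta/(1-\beta)<1$. Then $Tf\le2\beta$ on $V$, and $T(1/f)\le2(1-\beta)$ on $U$. Proposition 1 gives $uv\le\{4\beta(1-\beta)\}^{\kappa_0(c)}$. Finally,

$$4\beta(1-\beta)=1-(1-\delta)^2(1-2\alpha)^2\le4\alpha(1-\alpha)+2\delta.$$

The stated bound on $\delta$ is the Chernoff bound for a Poisson lower tail. ∎

### A.3 Proof of Corollary 1

*Part 1.* Form a random hypothesis $H$ by including each model independently with probability $1/2$. On the event in question, the conditional probability that $A_X\subseteq H$ and $A_{X'}\cap H=\varnothing$ is at least $2^{-k}$. When this happens, $Q^*(H\mid X)\ge1-\alpha$ and $Q^*(H\mid X')\le\alpha$. For each fixed $H$, the latter event has probability $uv\le\Delta$. Averaging over $H$ proves the claim.

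*Part 2.* The events $\{Q^*(\mathfrak m\mid X)\ge1-\alpha\}$ are disjoint. List their nonzero probabilities as $w_1\ge w_2\ge\cdots$, so that $w=\sum_{j\ge2}w_j$. Let $H$ consist of the models in odd positions. Then $u\ge w_1+w_3+\cdots$ and $v\ge w_2+w_4+\cdots$, and both sums are at least $w/2$. For this hypothesis,

$$w\le2\min(u,v),\tag{4}$$

and Theorem 1 applies.

*Part 3.* Let $\widehat Q$ be the Monte Carlo average. Set $\theta=Q^*(H\mid X)$, $\gamma=\alpha+1/B$ and $\epsilon=\gamma+\delta/2$. By convexity, replacing the summands of $\widehat Q$ by Bernoulli variables with the same mean gives

$$\mathbb E\{(1+B\widehat Q)^{-1}\mid X\}\le\mathbb E[\{1+\mathrm{Bin}(B,\theta)\}^{-1}\mid X]\le1/(B\theta).$$

By Markov's inequality, Lemma 1 and (3),

$$\mathbb P(\widehat Q\le\alpha\mid X)\le\min\{1,\gamma/\theta\}\le\frac{\gamma+\delta/2+\epsilon}{\theta+\delta/2+\epsilon}\le\frac{2\epsilon}{Tf(X)}.$$

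The same argument for $1-\widehat Q$ gives $\mathbb P(\widehat Q\ge1-\alpha\mid X)\le2/T(1/f)(X)$. Both bounds remain valid when their right sides are raised to the power $\kappa=\min\{\kappa_0(c),1\}$. By Proposition 1, the product of the two unconditional probabilities is at most $(4\epsilon)^\kappa$. ∎

### A.4 A coupling inequality

The remaining upper bounds require a finer tool. For $\omega_1,\omega_2>0$, define

$$J_\omega(a,b)=\omega_1a\log\frac a\mu+\omega_2b\log\frac b\mu,\qquad\mu=\frac{\omega_1a+\omega_2b}{\omega_1+\omega_2},$$

with $J_\omega(0,0)=0$. This function is nonnegative and homogeneous of degree one.

**Proposition 2.** *Suppose $s(a,b)$ is a symmetric measurable function with $0\le s(a,b)\le a\wedge b$ and*

$$I_p(s(a,b),b)\le J_\omega(a,b)\qquad\text{for all }a,b\ge0.\tag{5}$$

*Let $F:\mathbb X_*^N\to[0,1]$ satisfy (2) with $\beta<1/2$, for sets $U,V$ of probabilities $u,v>0$. Then*

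$$4\beta\ge\min\{u^{\omega_1}v^{\omega_2},u^{\omega_2}v^{\omega_1}\}\exp\big\{-C\sqrt{\log(1/(uv))}\big\},$$

*where $C$ depends only on $p$, $\omega_1$ and $\omega_2$.*

*Proof.* We construct a dataset in $U$ and a dataset in $V$ that share a subsample. We then bound how unlikely that subsample is.

*Step 1: the coupling.* We generate $(Y_n,Y_n',S_n)$ for $n=1,\dots,N$ in order, and write $\mathcal F_n$ for the history through step $n$. Define

$$g_n(x)=\frac{\mathbb P(X\in U\mid X_{1:n-1}=Y_{1:n-1},\,X_n=x)}{\mathbb P(X\in U\mid X_{1:n-1}=Y_{1:n-1})},$$

and define $h_n$ in the same way from $V$ and $Y'$. Set either function to $1$ if its denominator vanishes. Both are probability densities with respect to $P_\circ$. Put $s_n=s(g_n,h_n)$ and $\sigma_n=\int s_n\,dP_\circ$.

With probability $\sigma_n$, set $S_n=1$ and draw $Y_n=Y_n'$ from the density $s_n/\sigma_n$. Otherwise, set $S_n=0$ and draw $Y_n$ and $Y_n'$ independently from $(g_n-s_n)/(1-\sigma_n)$ and $(h_n-s_n)/(1-\sigma_n)$.

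Given $\mathcal F_{n-1}$, the variables $Y_n$ and $Y_n'$ have densities $g_n$ and $h_n$. Thus $Y$ and $Y'$ have the laws of $X$ conditioned on $U$ and on $V$. By telescoping, almost surely,

$$\prod_ng_n(Y_n)=1/u,\qquad\prod_nh_n(Y_n')=1/v.\tag{6}$$

With $S=\{n:S_n=1\}$, we have $Y_S=Y_S'$. The construction is symmetric. After exchanging $U$ with $V$ and $F$ with $1-F$ if necessary, we may therefore assume that $\mathbb EF(Y_S')\ge1/2$.

*Step 2: change of measure.* Let $r_n=s_n(Y_n')/h_n(Y_n')$. Define $L_n=r_n/p$ if $S_n=1$ and $L_n=(1-r_n)/q$ otherwise, and let $L=\prod_nL_n$. For every measurable $G\ge0$,

$$\mathbb E\{G(Y_n',S_n)/L_n\mid\mathcal F_{n-1}\}\le\int\{pG(x,1)+qG(x,0)\}\,h_n(x)\,P_\circ(dx).$$

The density $h_n$ depends on the past only through $Y'_{1:n-1}$. Applying this inequality for $n=N,N-1,\dots,1$ therefore gives

$$\mathbb E\{F(Y_S')/L\}\le\mathbb E\{TF(X)\mid X\in V\}\le\beta.\tag{7}$$

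*Step 3: truncation.* Let $\phi(y)=y\log y-y+1$ and $\tau=(\omega_1+\omega_2)/\min(\omega_1,\omega_2)\ge2$. Define

$$\zeta(y)=\begin{cases}\log y,&y\le\tau,\\ \log\tau+1-\tau/y,&y>\tau,\end{cases}\qquad\phi_\tau(y)=y\zeta(y)-y+1.$$

Then $\zeta\le\log$. The convex function $\phi_\tau$ equals $\phi$ on $[0,\tau]$ and follows its tangent line afterwards. Hence $\phi_\tau(y)\ge y\log t-t+1$ for $0<t\le\tau$, and also for $y=t=0$. Use this with $(y,t)=(a,a/\mu)$ and $(b,b/\mu)$, and add the results with weights $\omega_1$ and $\omega_2$. This gives

$$J_\omega(a,b)\le\omega_1\phi_\tau(a)+\omega_2\phi_\tau(b).\tag{8}$$

There are also constants $C_1,C_2$ such that

$$y\log^2y\le C_1\phi(y)\ \ \text{for }0\le y\le1/\min(p,q),\qquad y\zeta(y)^2\le C_2\phi_\tau(y)\ \ \text{for }y\ge0.\tag{9}$$

Indeed, both ratios extend continuously to $0$ and $1$, and the second has a finite limit at infinity.

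*Step 4: a martingale bound.* Write $\mathbb E_n$ for expectation given $\mathcal F_{n-1}$. Since $d(r\|p)=p\phi(r/p)+q\phi((1-r)/q)$, the first inequality in (9) gives

$$\mathbb E_n\log L_n=\int I_p(s_n,h_n)\,dP_\circ,\qquad\mathbb E_n\log^2L_n\le C_1\mathbb E_n\log L_n.$$

Put $Z_n=\zeta(g_n(Y_n))$ and $Z_n'=\zeta(h_n(Y_n'))$. Since $g_n$ integrates to one, the second inequality in (9) gives

$$\mathbb E_nZ_n=\int\phi_\tau(g_n)\,dP_\circ,\qquad\mathbb E_nZ_n^2\le C_2\mathbb E_nZ_n,$$

and likewise for $Z_n'$. By (6), $\sum_nZ_n\le\log(1/u)$ and $\sum_nZ_n'\le\log(1/v)$ almost surely.

Let $\xi_n=\log L_n-\omega_1Z_n-\omega_2Z_n'$. By (5) and (8), $\mathbb E_n\xi_n\le0$. The second-moment bounds give, for some $C_3=C_3(p,\omega_1,\omega_2)$,

$$\sum_n\mathbb E\xi_n^2\le C_3\sum_n\mathbb E(Z_n+Z_n')\le C_3\log(1/(uv)).$$

Apply Chebyshev's inequality to the martingale $\sum_n(\xi_n-\mathbb E_n\xi_n)$. With probability at least $3/4$,

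$$\log L\le\omega_1\log(1/u)+\omega_2\log(1/v)+2\sqrt{C_3\log(1/(uv))}.$$

The integral of $F(Y_S')$ over this event is at least $1/2-1/4=1/4$. Substituting into (7) completes the proof. ∎

### A.5 Proof of Theorem 2

*Lower bound.* Fix $\lambda>0$ and an integer $j\ge0$, and let $N$ be large. On $\mathbb X=\{0,1,\dots,N\}$, let $P_\circ$ give mass $\lambda/N^2$ to each nonzero value. Under model $\mathfrak m_1$, the parameter is a $j$-element subset of $\{1,\dots,N\}$ with a uniform prior, and observations are uniform on that subset together with $0$. Under $\mathfrak m_2$, observations are uniform on $\mathbb X$.

The posterior probability of $\mathfrak m_1$ is zero if $x^*$ has more than $j$ distinct nonzero values. Choose the prior probability of $\mathfrak m_2$ so small that the posterior probability of $\mathfrak m_1$ exceeds $1-1/N$ for every other $x^*$.

The number $R$ of nonzero observations converges in law to $\mathrm{Poi}(\lambda)$, and they are distinct with probability tending to one. If there are $r$ of them, all distinct, then

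$$Q^*(\mathfrak m_1\mid X)\to\mathbb P\{\mathrm{Bin}(r,p)\le j\}.$$

Now fix $0\le a<b$. If $I_p(s,a)=I_p(s,b)$ has a solution in $[pa,a\wedge pb]$, let $s$ be that solution. Otherwise, continuity forces $a<pb$ and $I_p(a,a)<I_p(a,b)$, and we set $s=a$. In both cases $D:=I_p(s,b)\ge D_p(a,b)>0$. Choose

$$n=\log(2/\alpha)/D,\qquad j=\lfloor ns\rfloor,\qquad\lambda=n(a+b)/2.$$

The Chernoff bounds give

$$\mathbb P\{\mathrm{Bin}(r,p)>j\}\le\alpha/2\ \text{ for }r\le na,\qquad\mathbb P\{\mathrm{Bin}(r,p)\le j\}\le\alpha/2\ \text{ for }r\ge nb.$$

When $s=a$, the first probability is zero. By Fatou's lemma and then Stirling's formula,

$$\liminf_N\mathcal C_N(\alpha)\ge\mathbb P\{\mathrm{Poi}(\lambda)\le na\}\,\mathbb P\{\mathrm{Poi}(\lambda)\ge nb\}=e^{-nJ(a,b)+o(n)}=\alpha^{J(a,b)/D+o(1)}.$$

Since $(a,b)$ is arbitrary, $\liminf_N\mathcal C_N(\alpha)\ge\alpha^{\kappa(c)+o(1)}$.

*Properties of $\kappa$.* The pair $(0,1)$ gives $\kappa(c)\le(\log2)/c$. For $c'>c$, Theorem 1 gives $\limsup_N\mathcal C_N(\alpha)\le2(4\alpha)^{\kappa_0(c')}$. Comparing this with the lower bound and letting $c'\downarrow c$ shows that $\kappa(c)\ge\kappa_0(c)>0$.

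The function $I_p(s,a)$ is jointly convex in $(s,p)$, so $D_p(a,b)$ is convex in $p$. Thus $1/\kappa=\sup_{a<b}D_p/J$ is a finite convex function of $p\in(0,1)$. It follows that $\kappa$ is continuous.

*Upper bound.* Fix $c'>c$, and let $p'=1-e^{-c'}$. Let $s(a,b)$ be the minimizer in the definition of $D_{p'}(a,b)$. It is unique by strict convexity, so it is symmetric and continuous on $(0,\infty)^2$. It vanishes when $ab=0$. By the definition of $\kappa(c')$, condition (5) holds for $p'$ with $\omega_1=\omega_2=1/\kappa(c')$.

Apply Lemma 1 with $c'$. For $N$ large, $\delta\le\alpha$, and hence $\beta\le2\alpha$. Proposition 2 then gives, for every problem with $uv>0$,

$$8\alpha\ge(uv)^{1/\kappa(c')}\exp\big\{-C\sqrt{\log(1/(uv))}\big\}.$$

Here $C$ depends only on $c'$. Therefore $\limsup_N\mathcal C_N(\alpha)\le\alpha^{\kappa(c')+o(1)}$. Letting $c'\downarrow c$ completes the proof. ∎

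### A.6 Proof of Theorem 3

*Part 1.* In Example 1, we have $w=\min(u,v)$ with $H=\{\mathfrak m_1\}$. Take $k=\lceil c^{-1}\log(2/\alpha)\rceil$ and $\lambda=k/e$. Then

$$\liminf_Nu\ge e^{-k/e},\qquad\liminf_Nv\ge e^{-k/e}\frac{(k/e)^k}{k!}\ge\frac{e^{-k/e}}{e\sqrt k}.$$

Both bounds are $\alpha^{1/(ec)+o(1)}$.

*Part 2.* Let $c_0=\log(3/2)$, which corresponds to $p=1/3$. We use the following lemma.

**Lemma 2.** *For $0<c\le c_0$, condition (5) holds with $\omega_1=(e-1)c$, $\omega_2=c$ and $s(a,b)=3p\min\{a,b,\sqrt{ab}/3\}$.*

Fix $c'\in(c,c_0)$, and apply Lemmas 1 and 2 with $c'$. Since $\omega_1+\omega_2=ec'$, Proposition 2 shows that $y=\min(u,v)$, if positive, satisfies

$$8\alpha\ge y^{ec'}\exp\{-C\sqrt{2\log(1/y)}\}$$

for all large $N$. By (4), $\limsup_N\mathcal W_N(\alpha)\le\alpha^{1/(ec')+o(1)}$. Letting $c'\downarrow c$ proves the theorem. ∎

*Proof of Lemma 2.* The case $b=0$ is immediate. By homogeneity, assume $b=1$ and $a=t$. Then $J_\omega(t,1)=c\psi(t)$, where

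$$\psi(t)=(e-1)t\log t-\{1+(e-1)t\}\log\frac{1+(e-1)t}e.$$

This function satisfies

$$\psi(0)=1,\qquad\psi(1)=\psi'(1)=0,\qquad\psi''(t)=\frac{e-1}{t\{1+(e-1)t\}}.$$

Set $x(t)=\min\{t,1,\sqrt t/3\}$. It suffices to prove

$$d(x(t)\,\|\,1/3)\le c_0\psi(t)\quad(t\ge0),\tag{10}$$

$$d(3px\,\|\,p)\le(c/c_0)\,d(x\,\|\,1/3)\quad(0\le x\le1).\tag{11}$$

To prove (10), first suppose $1/9\le t\le9$, so that $x(t)=\sqrt t/3\in[1/9,1]$. The ratio $d(x\|1/3)/(x-1/3)^2$ is convex in $x$. This follows from Taylor's formula with integral remainder, because $1/\{x(1-x)\}$ is convex. At $x=1/9$ and $x=1$, the ratio equals $2.706\ldots$ and $2.471\ldots$, respectively. Hence

$$d(x(t)\,\|\,1/3)\le\tfrac{2.71}9(1-\sqrt t)^2\le\tfrac34c_0(1-\sqrt t)^2.$$

Now let $G(t)=\psi(t)-\frac34(1-\sqrt t)^2$. Its second derivative has the sign of $8(e-1)\sqrt t-3-3(e-1)t$. This is a concave quadratic in $\sqrt t$ that is positive at $t=1/9$ and at $t=1$. So, on $[1/9,9]$, the function $G$ is convex up to some point beyond $1$ and concave afterwards. Since $G(1)=G'(1)=0$ and $G(9)=1.32\ldots>0$, we have $G\ge0$ on this interval. This proves (10) there.

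For $t\ge9$, the left side of (10) is constant and $\psi$ is increasing. For $t\le1/9$, we have $x(t)=t$, and $c_0\psi(t)-d(t\|1/3)$ is concave because $c_0(e-1)<1$. This difference vanishes at $0$ and is nonnegative at $1/9$. Thus (10) holds for all $t$.

Inequality (11) is trivial when $c=c_0$, so assume $3p<1$. Let $\Gamma(x)$ be its right side minus its left side. Then $\Gamma(0)=\Gamma(1/3)=\Gamma'(1/3)=0$, and

$$x(1-x)\Gamma''(x)=\frac c{c_0}-\frac{3p(1-x)}{1-3px}$$

is increasing in $x$. Two applications of Rolle's theorem show that $\Gamma''$ vanishes at some $x_0\in(0,1/3)$. On $[x_0,1]$, the function $\Gamma$ is convex with a double zero at $1/3$, so it is nonnegative. On $[0,x_0]$, it is concave with nonnegative endpoint values. This proves (11). ∎

### A.7 Proof of Corollary 2

Proposition 1 with $p=1/2$ and $\kappa=1$ gives $\mathbb E(E_1)\mathbb E(E_2)\le1$, so one of the two factors is at most one. Markov's inequality gives the coverage statement. Two independent sets both contain $\mathfrak m_j$ with probability at least $(1-\alpha)^2$, which is the overlap criterion.

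If $\mathfrak m_1=\{P_\circ\}$, then $\mathbb E\{1/f(X_S)\}\le1$ for every $S$. Jensen's inequality gives $\mathbb E(E_1)\le\mathbb E\{T(1/f)(X)\}\le1$.

Finally, compare $\mathrm{Bern}(\theta)$ with $\mathrm{Bern}(1-\theta)$ when $P_\circ=\mathrm{Bern}(1/2)$, and let $z=\log\{\theta/(1-\theta)\}$. Both expectations equal $\{\Psi(z)/2\}^N$, where $\Psi$ is as in (1) with $\kappa=1$. If $p>1/2$, then $\Psi''(0)>0$, so $\Psi(z)>2$ for small $z\ne0$. ∎
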